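\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{When Do Cyclic Schedulers Attain the Minimum Open-Loop Age of Two Heterogeneous Sources With Packet Drops?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sources with different service times and packet drop probabilities, not both zero, share a channel to update a remote monitor. Earlier work constructs a cyclic scheduler of length $O(1/\epsilon)$ whose weighted average age of information (AoI) is within $\epsilon$ of the infimum over cyclic schedulers. We find the exact optimum over all non-idling schedulers whose order is chosen in advance, including aperiodic and randomized ones. For each fixed system, a cycle of length $O(\log(1/\epsilon))$ comes within $\epsilon$ of this optimum. However, the optimum need not be attained by any cycle: we give an explicit family of such systems, in one of which the Fibonacci word is optimal. Among systems with algebraic parameters, we prove that this family is the only exception. In particular, for all rational parameters our algorithm terminates with an exactly optimal cyclic scheduler. For fixed rational drop probabilities and a bounded optimal transmission ratio, the optimal cycle length is at most linear in the bit length of the rational input, and the algorithm runs in polynomial time.
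\end{abstract}

\section{Introduction}
A monitor that tracks remote processes needs recent samples of each of them. The usual measure of freshness is the age of information (AoI), the time elapsed since the generation of the newest delivered sample \cite{survey}. In the \emph{generate-at-will} model \cite{lazy}, a source takes a sample whenever it is given the channel. When the channel is shared, the order of the transmissions determines the weighted sum of the average ages, called the weighted AoI.

Age-aware rules, such as max-weight and Whittle-index policies \cite{kadota}, rely on knowing which packets were delivered. Without feedback, a natural choice is a \emph{cyclic} scheduler, which repeats a fixed pattern. The \emph{Eywa} framework \cite{eywa} designs such patterns for unit service times. Also for unit service times, reference \cite{zhu} proves a lower bound on the AoI without feedback. That bound is met when the ideal rates can be realized with exactly equal spacing, which for two sources filling every slot means round robin. For two heterogeneous sources and no packet drops, reference \cite{gamgam} shows that the best cycle consists of one transmission of one source and $\Theta$ transmissions of the other.

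The closest work is that of Liyanaarachchi, Ulukus and Akar \cite{source} and its extended version \cite{journal}. They compute the AoI of any two-source cycle with packet drops, spread the two sources uniformly within the cycle, and search a grid of transmission ratios. The result is within $\epsilon$ of the infimum over cyclic schedulers, with a cycle length of $O(1/\epsilon)$. This guarantee does not say whether an optimal cycle exists, how to find it, or whether a non-cyclic scheduler can do better.

In this paper, we address these three questions. We show that packet drops can destroy the optimality of cycles, even for two sources. Let $\varphi=(1+\sqrt5)/2$, and take deterministic service times $1$ and $\varphi$, weights in the ratio $1:\varphi^3$, and any common drop probability in $(0,1)$. Then scheduling along the Fibonacci word is strictly better than every cyclic scheduler. We also show that this cannot happen with rational parameters.

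Several of the ideas have precedents in other fields. Uniform (balanced) sequences are optimal in open-loop admission and routing \cite{hajek,agh} and in lattice gases with convex repulsion \cite{hubbard}, where the optimal density locks at rational values \cite{bak}. For contracted rotations, Laurent and Nogueira \cite{ln} prove that the rotation number is rational outside a parameter set of dimension zero, and for all algebraic parameters. The latter follows from the transcendence of a Hecke--Mahler series \cite{lvdp}; see also \cite{bl,low}. We borrow from Luca, Ouaknine and Worrell \cite{low} the idea of making such a series sparse by finite differences and then applying the Subspace Theorem. Their theorem does not settle our problem. Our optimality condition involves two series, with possibly different bases, and the two can cancel. We also need a bound that is uniform in the coefficients.

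Our contributions, for two sources of which at least one has a positive drop probability, are as follows:
\begin{itemize}
\item We characterize the exact optimum over all non-idling schedules chosen in advance (Theorem~\ref{thm:value} and condition \eqref{eq:opt}).
\item We give an algorithm that finds the best cycle of length at most $U$ in $O(U^2)$ arithmetic operations. Its gap to the optimum is exponentially small in $U$, and this order is tight whenever no cycle is optimal (Theorem~\ref{thm:alg}).
\item We show that the weights for which no cycle is optimal always form an uncountable set of Hausdorff dimension zero (Theorem~\ref{thm:weights}).
\item As our main result, we list all systems with algebraic parameters for which no cycle is optimal. None has rational parameters. For fixed rational drop probabilities and a bounded optimal transmission ratio, we solve rational instances exactly in polynomial time (Theorem~\ref{thm:main}).
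\end{itemize}

\section{System Model}
We use the model of \cite{source}. Sources $S_1$ and $S_2$ have service times with means $s_1,s_2>0$ and finite variances $v_1,v_2$. Their packets are dropped with probabilities $p,q\in[0,1)$, and their weights $w_1,w_2>0$ sum to one. We call $p,q,s_1,s_2,v_1,v_2,w_1$ the \emph{parameters}. We assume $p+q>0$, since \cite{gamgam} covers the remaining case, and we use the convention $0^0=1$.

Transmissions take place back to back, and each carries a sample taken at its start. A dropped packet occupies the channel for its full service time. The law of a service time depends only on its source, and all service times and drops are mutually independent. The ages $\Delta^1_t,\Delta^2_t$ start from zero, and $\Delta^w_t=w_1\Delta^1_t+w_2\Delta^2_t$.

An \emph{open-loop schedule} is a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ in $\{1,2\}$ that is chosen in advance, possibly at random. For deterministic service times, this covers every non-idling, non-preemptive policy without feedback. Its weighted AoI is
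\begin{align}
J(\sigma)=\limsup_{T\to\infty}J_T(\sigma),\qquad J_T(\sigma)=\frac1T\,\e\int_0^T\Delta^w_t\,dt .
\end{align}
A schedule is \emph{optimal} if it minimizes $J$ over all open-loop schedules. A cyclic schedule repeats a pattern with $u_1\ge1$ instances of $S_1$ and $u_2\ge1$ instances of $S_2$. Its \emph{length} is $u_1+u_2$ and its \emph{ratio} is $u_2/u_1$.

For real $a>0$, the \emph{uniform schedule} $\sigma(a)$ is the one in which the $k$th instance of $S_1$ is preceded by a total of $\lfloor ka\rfloor$ instances of $S_2$. If $a=m/n$, it is cyclic with length $n+m$. If $a$ is irrational, it is an aperiodic (Sturmian) word.

\section{AoI Analysis}
Fix a deterministic schedule. Let $Z_k$ be the $k$th service time, $T_n=Z_1+\dots+Z_n$ and $t_n=\e[T_n]$. For $t\in[T_{k-1},T_k)$,
\begin{align}
\Delta^1_t=t-T_{k-1}+\sum_{l<k}Z_l\,\mathbf 1\{\text{no $S_1$ packet with index strictly between $l$ and $k$ is delivered}\},\label{eq:path}
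\end{align}
and similarly for $\Delta^2_t$. Let $N_1(l,k)$ and $N_2(l,k)$ count the instances of the two sources strictly between positions $l$ and $k$. The mean area $\mathcal A_n=\e\int_0^{T_n}\Delta^w_t\,dt$ is then
\begin{align}
\mathcal A_n=\sum_{k\le n}\frac{s_{\sigma_k}^2+v_{\sigma_k}}2+\sum_{l<k\le n}s_{\sigma_l}s_{\sigma_k}\left(w_1p^{N_1(l,k)}+w_2q^{N_2(l,k)}\right).\label{eq:area}
\end{align}
A related quadratic form for unit service times appears in \cite{zhu}.

Let $\alpha=w_1s_2^2(1-p)^2$ and $\beta=w_2s_1^2(1-q)^2$. If $S_2$ takes a fraction $\theta\in[0,1]$ of the channel time, the two transmission rates are $x=(1-\theta)/s_1$ and $y=\theta/s_2$. Define
\begin{align}
\Phi(\theta)={}&\frac{(s_1^2+v_1)x+(s_2^2+v_2)y}{2}+w_1\frac{s_1^2x+2s_1s_2y}{1-p}+w_2\frac{s_2^2y+2s_1s_2x}{1-q}\nonumber\\
&+\sum_{i,j\ge1}\left[\alpha p^{i-1}(iy-jx)^++\beta q^{j-1}(jx-iy)^+\right].\label{eq:Phi}
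\end{align}
This function is convex and finite on $(0,1)$, and it tends to $\Phi(0)=\Phi(1)=\infty$ at the end points. The ratio $a=y/x$ corresponds to $\theta(a)=as_2/(s_1+as_2)$. Let $F(a)=\Phi(\theta(a))$ and $F^*=\min_{a>0}F(a)$.

\begin{theorem}\label{thm:value}
Every open-loop schedule satisfies $\liminf_T J_T\ge F^*$. Every cyclic schedule of ratio $a$ satisfies $J\ge F(a)$. For every real $a>0$, $\lim_T J_T(\sigma(a))=F(a)$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Lower bound on the area.} Take any sequence of deterministic patterns with lengths $n\to\infty$, with $n_1$ and $n_2$ instances of the two sources, and with $n_2s_2/t_n\to\theta$. We claim that
\begin{align}
\liminf \mathcal A_n/t_n\ge\Phi(\theta).\label{eq:liminf}
\end{align}
We may assume $\mathcal A_n=O(n)$. A run of $r$ instances of $S_2$ adds at least $w_1s_2^2r(r-1)/2$ to \eqref{eq:area}, and similarly for $S_1$. Hence all runs have length $O(\sqrt n)$. For fixed $I$, all but $O(I\sqrt n)$ positions therefore have at least $I$ instances of $S_1$ on each side.

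Consider the coefficient of $w_1$ in the second sum of \eqref{eq:area}. An $S_1$ in such a position, paired with the later instances of $S_1$, contributes at least $s_1^2(1-p^I)/(1-p)$. An $S_2$ in such a position, paired with the instances of $S_1$ on both sides, contributes at least $2s_1s_2(1-p^I)/(1-p)$. Dividing by $t_n$ and letting $n\to\infty$ and then $I\to\infty$ gives the second term of \eqref{eq:Phi}.

The pairs of two instances of $S_2$ remain. Let $G_{k,j}$ be the number of instances of $S_1$ between the $k$th and the $(k+j)$th instance of $S_2$. Then $\sum_kG_{k,j}\le jn_1$. For every integer $G\ge0$, we have $p^G=(1-p)^2\sum_{i\ge1}p^{i-1}(i-G)^+$. After multiplication by $w_1$, these pairs thus contribute
\begin{align}
\alpha\sum_{i,j\ge1}p^{i-1}\sum_{k=1}^{n_2-j}(i-G_{k,j})^+\ \ge\ \alpha\sum_{i,j\ge1}p^{i-1}\big(i(n_2-j)-jn_1\big)^+.\label{eq:jensen}
\end{align}
Dividing by $t_n$ and using Fatou's lemma gives the $\alpha$-series of \eqref{eq:Phi}. The terms with $w_2$ are symmetric, which proves \eqref{eq:liminf}.

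\emph{Step 2: Uniform schedules.} The pairs counted first never contribute more than the full geometric series. For $\sigma(a)$, we have $G_{k,j}=\lceil (k+j)/a\rceil-\lceil k/a\rceil$. This equals $\lfloor j/a\rfloor$ or $\lceil j/a\rceil$, and its average over $k$ tends to $j/a$. For fixed integers $i,j$, the numbers $i-G_{k,j}$ are therefore all nonnegative or all nonpositive. So the average of $(i-G_{k,j})^+$ tends to $(i-j/a)^+$. Dominated convergence on the left of \eqref{eq:jensen}, with the summable bound $p^{i-1}(i-\lfloor j/a\rfloor)^+$, gives exactly the $\alpha$-series. The $\beta$-series follows in the same way from the counts $\lfloor(k+i)a\rfloor-\lfloor ka\rfloor$. Hence $\mathcal A_n/t_n\to F(a)$.

\emph{Step 3: Time averages.} Fix $\delta\in(0,1/3)$ and a deterministic schedule, and take the largest $n$ with $t_n\le(1-3\delta)T$. By \eqref{eq:path}, the area up to $T_n$ is a combination of products $Z_lZ_k$, $l\le k\le n$, with nonnegative coefficients that depend only on the drops. We have $T_n\le T$ whenever $Z_l,Z_k\le\delta T$ and the other service times up to $n$ sum to at most $(1-2\delta)T$. The last event is independent of $(Z_l,Z_k)$ and has probability $1-O(1/T)$ by Chebyshev's inequality. Thus
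\[
\e[Z_lZ_k\mathbf 1\{T_n\le T\}]\ge(1-o(1))\,\e[Z_lZ_k],\qquad\text{so}\qquad TJ_T\ge(1-o(1))\mathcal A_n,
\]
uniformly over schedules. With \eqref{eq:liminf} and $\delta\to0$, this proves the claim on cyclic schedules. Since $[0,1]$ is compact, \eqref{eq:liminf} also gives $J_T\ge F^*-o(1)$ uniformly over deterministic schedules. Conditioning on $\sigma$ extends this to random schedules.

For the upper bound on $\sigma(a)$, take the smallest $n$ with $t_n\ge(1+\delta)T$. Since $\Delta^w_t\le t$, we have $TJ_T\le\mathcal A_n+T^2\Pr(T_n<T)$. The probability is exponentially small in $T$, by Chernoff's bound and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Step 2 and $\delta\to0$ complete the proof.
\end{IEEEproof}

\begin{remark}
For cycles of a given ratio, the optimality of uniform spreading is the arrangement rule of \cite{source,journal}. Theorem~\ref{thm:value} extends it to all open-loop schedules and expresses the cost as one convex function.
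\end{remark}

\section{Minimizing the Weighted AoI}
It remains to minimize $F$. Below, $(i,j)$ ranges over pairs of positive integers unless stated otherwise, and $\tau(i,j)=is_1+js_2$. Let $D^+(a)$ and $D^-(a)$ be $s_1s_2$ times the right and left derivatives of $\Phi$ at $\theta(a)$. Since $s_1s_2(iy-jx)=\tau(i,j)(\theta-\theta(j/i))$, termwise differentiation gives
\begin{align}
D^\pm(a)&=c+w_1D_1^\pm(a)-w_2D_2^\pm(a),& c&=\tfrac12\left[s_1(s_2^2+v_2)-s_2(s_1^2+v_1)\right],\label{eq:D}\\
D_1^\pm(a)&=\frac{s_1^2s_2}{1-p}+s_2^2(1-p)^2P^\pm(a),& P^+(a)&=\sum_{j\le ia}\tau(i,j)p^{i-1},\nonumber\\
D_2^\pm(a)&=\frac{s_1s_2^2}{1-q}+s_1^2(1-q)^2Q^\pm(a),& Q^+(a)&=\sum_{j>ia}\tau(i,j)q^{j-1}.\nonumber
\end{align}
The sums $P^-$ and $Q^-$ run over $j<ia$ and $j\ge ia$, respectively. For irrational $a$, the two versions agree and we omit the sign. Let
\[
\mu(i,j)=\tau(i,j)\left(\alpha p^{i-1}+\beta q^{j-1}\right)>0 .
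\]
For $a'<a$,
\begin{align}
D^-(a)-D^+(a')=\sum_{a'<j/i<a}\mu(i,j),\qquad D^+(a)-D^-(a)=\sum_{j/i=a}\mu(i,j).\label{eq:jump}
\end{align}
So $\Phi$ is strictly convex, and $F$ has a unique minimizer $a^*$, characterized by
\begin{align}
D^-(a^*)\le0\le D^+(a^*).\label{eq:opt}
\end{align}
Moreover, $D^+(a)<0$ for $a<a^*$ and $D^-(a)>0$ for $a>a^*$.

Let $u^*=n+m$ if $a^*=m/n$ in lowest terms, and $u^*=\infty$ if $a^*$ is irrational. By Theorem~\ref{thm:value}, $\sigma(a^*)$ is optimal. An optimal cyclic schedule exists if and only if $u^*<\infty$, and then $u^*$ is its shortest length.

Condition \eqref{eq:opt} can be tested exactly at $a=m/n$. Write $P^\pm(a)=\sum_{i\ge1}\pi_ip^{i-1}$, where
\begin{align}
\pi_i=is_1\ell_i+s_2\ell_i(\ell_i+1)/2,\label{eq:pi}
\end{align}
with $\ell_i=\lfloor ia\rfloor$ for $P^+$ and $\ell_i=\lceil ia\rceil-1$ for $P^-$. Since $\ell_{i+n}=\ell_i+m$, the sequence $\pi_i$ is quadratic on each residue class modulo $n$. With $\pi_i=0$ for $i\le0$, it follows that
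\begin{align}
(1-p^n)^3P^\pm(m/n)=\sum_{i=1}^{3n}(\pi_i-3\pi_{i-n}+3\pi_{i-2n})\,p^{i-1}.\label{eq:finite}
\end{align}
The same device applies to $(1-q^m)^3Q^\pm(m/n)$ and to the series in \eqref{eq:Phi}. Hence $D^\pm(m/n)$ and $F(m/n)$ take $O(n+m)$ arithmetic operations.

Algorithm~\ref{alg} uses this test to descend the Stern--Brocot tree of fractions \cite{gkp}. A vector $(n,m)$ has ratio $m/n$ and length $n+m$.

\begin{algorithm}[h]
\caption{Best cyclic schedule of length at most $U$}\label{alg}
\begin{algorithmic}
\Require $U\in\{2,3,\dots\}\cup\{\infty\}$
\State $z'\gets(1,0)$, $z''\gets(0,1)$
\While{$z'+z''$ has length at most $U$}
  \State $(n,m)\gets z'+z''$
  \If{$D^+(m/n)<0$}
     \State $z'\gets(n,m)$
  \ElsIf{$D^-(m/n)>0$}
     \State $z''\gets(n,m)$
  \Else
     \State \Return $\sigma(m/n)$, which is optimal
  \EndIf
\EndWhile
\State \Return $\sigma(a)$, where $a$ minimizes $F$ among the ratios of $z',z''$ that lie in $(0,\infty)$
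\end{algorithmic}
\end{algorithm}

\section{Optimality of the Proposed Algorithm}
We first treat a finite length budget and arbitrary real parameters. We then study when the algorithm stops with $U=\infty$, which happens exactly when $u^*<\infty$.

\subsection{Cycles of Bounded Length}
\begin{theorem}\label{thm:alg}
Let $\epsilon(U)$ be the weighted AoI of the output of Algorithm~\ref{alg} minus $F^*$.
\begin{enumerate}
\item[(a)] If $\min(U,u^*)<\infty$, the algorithm stops after $O(\min(U,u^*)^2)$ arithmetic operations. Its output is best among all cyclic schedules of length at most $U$, and $\epsilon(U)=0$ if $u^*\le U$.
\item[(b)] For finite $U\ge1+\lceil\max(a^*,1/a^*)\rceil$,
\begin{align}
\epsilon(U)\le\frac1{s_1+s_2}\left(\frac{w_1s_2^2}{1-p}\,p^{\lfloor U/(1+a^*)\rfloor}+\frac{w_2s_1^2}{1-q}\,q^{\lfloor Ua^*/(1+a^*)\rfloor}\right).\label{eq:exp}
\end{align}
\item[(c)] If $u^*=\infty$, there is a constant $C$ such that $\epsilon(U)\ge e^{-CU}$ for infinitely many $U$.
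\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Write $z'=(n',m')$ and $z''=(n'',m'')$. Throughout the algorithm, $m''n'-m'n''=1$ and $m'/n'<a^*<m''/n''$. The integer vectors with ratio strictly between these two are $kz'+lz''$ with $k,l\ge1$, and $z'+z''$ is the shortest of them. Its length grows in every iteration and never exceeds $u^*$. This gives the operation count and the claim for $u^*\le U$. If the loop ends, no cycle of length at most $U$ has its ratio inside the interval. Since $F$ decreases to the left of $a^*$ and increases to the right, Theorem~\ref{thm:value} shows that the output is best.

(b) We integrate the derivative of $\Phi$ between $\theta(m/n)$ and $\theta(a^*)$, using \eqref{eq:jump}, \eqref{eq:opt} and
\[
\theta(j/i)-\theta(m/n)=\frac{s_1s_2(jn-im)}{\tau(i,j)\,\tau(n,m)}.
\]
For every $m/n\neq a^*$, this gives
\begin{align}
F(m/n)-F^*=\frac1{\tau(n,m)}\sum|jn-im|\left(\alpha p^{i-1}+\beta q^{j-1}\right).\label{eq:gap}
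\end{align}
The sum runs over $j/i$ between $m/n$ and $a^*$, and any terms with $j/i=a^*$ carry a factor in $[0,1]$.

Assume $u^*>U$. The algorithm first tests the ratios $1,2,\dots$ or $1,\frac12,\dots$, so the condition on $U$ makes all entries of the final $z',z''$ positive. Let $(n,m)=z'+z''$, so that $n+m\ge U+1$. Apply \eqref{eq:gap} to $m'/n'$. Each term has $(i,j)=kz'+lz''$ with $k,l\ge1$, and $jn'-im'=l$. We have $\tau(z')\ge s_1+s_2$ and
\[
\alpha\sum_{k,l\ge1}l\,p^{kn'+ln''-1}=\frac{\alpha p^{n-1}}{(1-p^{n'})(1-p^{n''})^2}\le\frac{w_1s_2^2}{1-p}\,p^{n-1}.
\]
From $a^*>m'/n'=m/n-1/(nn')$ we get $n(1+a^*)>n+m-1\ge U$, so $n-1\ge\lfloor U/(1+a^*)\rfloor$. The term with $q$ is symmetric.

(c) Let $e_h$ be the vector of the $h$th continued fraction convergent of $a^*$, and let $U+1$ be the length of $e_{h+1}$. The number $a^*$ lies strictly between the ratios of $e_{h+1}$ and $e_h+e_{h+1}$. These vectors form a basis of $\Z^2$, so the closed interval between their ratios contains no fraction of length at most $U$. For each fraction of length at most $U$, one of the two vectors therefore appears in \eqref{eq:gap}. Both have length at most $2U+2$. Hence $\epsilon(U)\ge(\alpha p^{2U+1}+\beta q^{2U+1})/(U\max(s_1,s_2))$.
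\end{IEEEproof}

\subsection{Existence of an Optimal Cycle}
\begin{theorem}\label{thm:weights}
Fix all parameters except the weights. The set of $w_1\in(0,1)$ for which no cyclic schedule is optimal is uncountable and has Hausdorff dimension zero.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:D} and \eqref{eq:opt}, an irrational $a$ is the minimizer exactly when
\[
w_1=W(a):=\frac{D_2(a)-c}{D_1(a)+D_2(a)}.
\]
Both $D_1$ and $D_2$ are positive, $D_2(a)\to\infty$ as $a\to0$, and $D_1(a)\to\infty$ as $a\to\infty$. So $W(a)\in(0,1)$ for all small $a$ if $c\ge0$, and for all large $a$ if $c<0$. Distinct such $a$ give distinct weights, since the minimizer is unique. The set is thus uncountable.

For fixed $A>1$, the fractions with denominator at most $I$ cut $[1/A,A]$ into $O(I^2)$ intervals. Inside one interval, $D_1$ and $D_2$ change only through terms with $i>I$ and $i/A\le j\le Ai$. Hence $W$ varies there by $O(e^{-\gamma I})$ for some $\gamma>0$. Since $I^2e^{-\gamma I\delta}\to0$ for every $\delta>0$, the image of the irrationals in $[1/A,A]$ has dimension zero. A countable union over $A$ finishes the proof.
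\end{IEEEproof}

Theorem~\ref{thm:weights} does not decide any particular system, since a set of dimension zero could contain every rational number. Our main result decides all algebraic ones. Call a system \emph{exceptional} if, with $\varphi=s_2/s_1$,
\begin{align}
p=q,\qquad \varphi-\frac1\varphi\in\Z\setminus\{0\},\qquad w_2=\varphi^3w_1,\qquad v_2=\varphi v_1.\label{eq:exc}
\end{align}
Such a $\varphi$ is irrational, because $b^2+4$ is not a square for any integer $b\ne0$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] In an exceptional system, $a^*=\varphi$. Thus $\sigma(\varphi)$ is optimal and is strictly better than every cyclic schedule.
\item[(b)] If the parameters are algebraic and the system is not exceptional, Algorithm~\ref{alg} with $U=\infty$ stops and returns a cyclic schedule that is optimal among all open-loop schedules. In particular, this holds for all rational parameters.
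\item[(c)] Fix rational $p,q$ and an integer $A\ge1$. There is a constant $C=C(p,q,A)$ such that $u^*\le CL$ whenever $s_1,s_2,v_1,v_2,w_1$ are rationals of total bit length $L$ and $a^*\in[1/A,A]$. On these inputs, the algorithm takes a number of bit operations polynomial in $L$.
\end{enumerate}
\end{theorem}

The proof rests on the next lemma. Let $K\subset\R$ be a number field. We say that $\xi\in K$ has \emph{size} at most $L$ if all its conjugates have modulus at most $e^L$, and $\omega\xi$ is an algebraic integer for some positive integer $\omega\le e^L$.

\begin{lemma}\label{lem}
Fix $K$, drop probabilities $p,q\in K$ and an integer $A\ge1$. Consider an infinite sequence of systems in which $s_1,s_2,v_1,v_2,w_1\in K$ have size at most $L$, where $L\ge1$ may depend on the system. Suppose that $a^*\in[1/A,A]$ and $u^*/L\to\infty$, with $u^*=\infty$ allowed. Then $p=q$, and there is $\varphi>0$ with $\varphi-1/\varphi\in\Z\setminus\{0\}$ such that, along a subsequence,
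\[
s_2=\varphi s_1,\qquad w_2=\varphi^3w_1,\qquad a^*\to\varphi .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Assume only the first three conditions of \eqref{eq:exc}. We show that
\begin{align}
D(\varphi)=(s_1v_2-s_2v_1)/2.\label{eq:identity}
\end{align}
Both sides scale as the cube of the time unit, so let $s_1=1$ and $s_2=\varphi$. Put $b=\varphi-1/\varphi$ and $\ell=\lfloor k\varphi\rfloor$. Since $b$ is an integer, $\lfloor k/\varphi\rfloor=\ell-bk$. By \eqref{eq:pi} and its analogue for $Q$, the coefficient of $p^{k-1}$ in $P(\varphi)-\varphi Q(\varphi)$ is
\begin{align*}
&k\ell+\frac{\varphi\ell(\ell+1)}2-\varphi\left[\varphi k(\ell-bk)+\frac{(\ell-bk)(\ell-bk+1)}2\right]\\
&\qquad=k\ell\,(1+b\varphi-\varphi^2)+\frac{b\varphi}2\left[(2\varphi-b)k^2+k\right]=\frac{\varphi^2-1}2\left[\Big(\varphi+\frac1\varphi\Big)k^2+k\right].
\end{align*}
The integer part $\ell$ has cancelled. Summing over $k$,
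\[
D_1(\varphi)-\varphi^3D_2(\varphi)=\frac{\varphi-\varphi^5}{1-p}+\frac{\varphi^5-\varphi}2\cdot\frac{1+p}{1-p}+\frac{\varphi^4-\varphi^2}2=-\frac{(\varphi^2-\varphi)(1+\varphi^3)}2.
\]
Since $w_1=1/(1+\varphi^3)$ and $c=(\varphi^2-\varphi+v_2-\varphi v_1)/2$, we obtain \eqref{eq:identity}. The fourth condition of \eqref{eq:exc} now gives $D(\varphi)=0$, that is, $a^*=\varphi$.

(b) Suppose that the parameters are algebraic and $u^*=\infty$. Apply Lemma~\ref{lem} to the constant sequence. It gives the first three conditions of \eqref{eq:exc} and $a^*=\varphi$. Then $D(\varphi)=0$, and \eqref{eq:identity} gives the fourth. So the system is exceptional.

(c) A rational of bit length at most $L$ has size at most $L$. If $u^*/L$ were unbounded, Lemma~\ref{lem} with $K=\Q$ would make $s_2/s_1$ irrational. Hence $u^*\le CL$. By Theorem~\ref{thm:alg} and \eqref{eq:finite}, the algorithm performs $O(L^2)$ operations on rationals with $O(L)$ bits.
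\end{IEEEproof}

\begin{remark}
Some restriction on $a^*$ is necessary in (c), because $u^*\ge\max(a^*,1/a^*)$, which can be exponential in $L$. For fixed $p,q$, \eqref{eq:D} provides a common $A$ whenever $s_1,s_2,w_1,w_2$ are bounded away from zero and $s_1,s_2,v_1,v_2$ are bounded above. Our proof gives no explicit value of $C$, and the algorithm does not need one.
\end{remark}

\subsection{Proof of Lemma~\ref{lem}}
We use two facts from number theory. The first is Liouville's inequality: a nonzero $\xi\in K$ of size at most $L$ satisfies $|\xi|\ge e^{-2[K:\Q]L}$. It holds because the norm of $\omega\xi$ is a nonzero integer.

The second is a consequence of the Subspace Theorem due to Evertse \cite[Theorem~2]{evertse}, restated in \cite[Theorem~5]{fh}. Normalize the absolute values of $K$ so that the product formula holds and the inclusion $K\subset\R$ gives the usual $|\cdot|$. Let $\mathcal V$ be a finite set of places containing the archimedean ones, and let $\mathcal N(x)=\prod_{\nu\in\mathcal V}|x|_\nu$. For each $r\ge1$ and $\delta>0$, there is $C_0>0$ such that all algebraic integers $x_1,\dots,x_r\in K$ with no vanishing nonempty subsum satisfy
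\begin{align}
|x_1+\dots+x_r|\ \ge\ C_0\,\|x\|^{-\delta}\,\frac{\max_l|x_l|}{\prod_l\mathcal N(x_l)}.\label{eq:evertse}
\end{align}
Here $\|x\|$ is the largest modulus of a conjugate of any $x_l$.

The plan is to expand \eqref{eq:opt} around a convergent of $a^*$. Inequality \eqref{eq:evertse} forces the high-order terms of this expansion to cancel exactly, and we then show that such cancellation requires the stated relations.

The lemma is symmetric in the two sources, so assume $p>0$. Limits are taken along the sequence of systems, ``eventually'' means for all but finitely many of them, and implied constants do not depend on the system.

\emph{Step 1: The continued fraction of $a^*$.} There is $\gamma>0$ such that, for all $I\ge1$,
\begin{align}
\sum_{i\ge I,\ 1/A\le j/i\le A}\mu(i,j)\le e^{O(L)-\gamma I}.\label{eq:tail}
\end{align}
For $m/n\in[1/A,A]$, define
\begin{align}
\xi^\pm=(1-p^n)^3(1-q^m)^3D^\pm(m/n).\label{eq:xi}
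\end{align}
By \eqref{eq:D} and \eqref{eq:finite}, $2\xi^\pm$ is a polynomial in the parameters with integer coefficients whose moduli sum to $O(n^3)$. Its degree is $O(n)$ in $(p,q)$, and its total degree in the other five parameters is at most $4$. Hence $\xi^\pm$ has size $O(n+L)$.

Let $a^*=[c_0;c_1,c_2,\dots]$, with convergent vectors $e_h=(n_h,m_h)$ and $e_{h+1}=c_{h+1}e_h+e_{h-1}$. All nonzero convergents lie in $[1/A,A]$. Take one that differs from $a^*$, and choose the sign $+$ if it is below $a^*$ and $-$ otherwise. Then $D^\pm(m_h/n_h)\neq0$. By \eqref{eq:jump} and \eqref{eq:opt}, its modulus is at most the sum of $\mu(i,j)$ over $j/i$ from $m_h/n_h$ (excluded) to $a^*$ (included). These pairs have the form $ke_h+le_{h+1}$ with $k\ge0$ and $l\ge1$, so $i\ge n_{h+1}$. Liouville's inequality and \eqref{eq:tail} give $e^{-O(n_h+L)}\le e^{O(L)-\gamma n_{h+1}}$. Thus, for a constant $C_1\ge A$,
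\[
n_{h+1}\le C_1(n_h+L).
\]
This also holds when $m_h=0$, since then $h=0$ and $n_1\le A$.

Let $h_0$ be the first index with $n_{h_0}\ge L$, which eventually exists. Then $n_{h_0}\le2C_1L$, and $c_{h+1}\le n_{h+1}/n_h\le2C_1$ for $h\ge h_0$. Since $u^*/L\to\infty$, the number of indices after $h_0$, possibly infinite, tends to infinity. In each system, choose an even $h$ such that both $h-h_0$ and the number of indices after $h$ tend to infinity. From now on, write $(n,m)=e_h$. Then $m/n<a^*$ and $L=o(n)$.

By a diagonal argument, pass to a subsequence on which $a^*$ has a limit $\bar a$ and $c_{h+r}$ is eventually constant for each $r\in\Z$. Then
\[
n_{h-1}/n_h=[0;c_h,c_{h-1},\dots,c_1]\to\eta,\qquad \zeta_h:=[c_{h+1};c_{h+2},\dots]\to\zeta .
\]
Both $\eta\in(0,1)$ and $\zeta>1$ have infinite continued fractions, so they are irrational.

The vectors $e_h,e_{h-1}$ form a basis of $\Z^2$, and $\zeta_he_h+e_{h-1}$ has ratio $a^*$. So the pairs with $m/n<j/i\le a^*$ are $(i,j)=ke_h+le_{h-1}$ with $l\ge1$ and $k\ge l\zeta_h$. For fixed $k$ and $l\ge1$, this condition is eventually equivalent to $k>l\zeta$, and eventually $j/i\ne a^*$.

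\emph{Step 2: Expansion of the optimality condition.} Let $N=n\log(1/p)$, $X=p^n$, $Y=q^m$ and $\kappa=\bar a\log q/\log p$. For fixed $k,l$ and $(i,j)=ke_h+le_{h-1}$,
\begin{align}
X=e^{-N},\qquad Y=e^{-(\kappa+o(1))N},\qquad p^{i}=e^{-(k+l\eta+o(1))N},\qquad q^{j}=e^{-(\kappa(k+l\eta)+o(1))N}.\label{eq:levels}
\end{align}
We index terms by these exponents. Let $\Lambda=\Z+\eta\Z$ and $\Gamma=\{k+l\eta:k,l\in\Z,\ l\ge1,\ k>l\zeta\}$. For each system, define $g_1,g_2:\R\to\R$ as follows. For all $k,l\in\Z$, with $(i,j)=ke_h+le_{h-1}\in\Z^2$, let
\[
g_1(k+l\eta)=\alpha\,\tau(i,j)\,p^{i-1},\qquad g_2\big(\kappa(k+l\eta)\big)=\beta\,\tau(i,j)\,q^{j-1}.
\]
Set $g_1=0$ off $\Lambda$ and $g_2=0$ off $\kappa\Lambda$. If $q=0$, set instead $\kappa=1$ and $g_2=0$, and omit all zero terms below. Let
\begin{align}
f=g_1\mathbf 1_\Gamma+g_2\mathbf 1_{\kappa\Gamma},\qquad 
\psi(\lambda)=\sum_{r,r'=0}^3\binom3r\binom3{r'}(-X)^r(-Y)^{r'}f(\lambda-r-r'\kappa).\label{eq:psi}
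\end{align}
The function $f$ is positive on $\Gamma\cup\kappa\Gamma$ and zero elsewhere. The function $\psi$ vanishes off
\[
E=(\Gamma\cup\kappa\Gamma)+\{0,1,2,3\}+\kappa\{0,1,2,3\}.
\]
The set $E\subset(0,\infty)$ is the same for all systems and has finitely many points in each bounded interval.

Each $\psi(\lambda)$ is a sum of at most $32$ \emph{monomials}, meaning a fixed nonzero integer times $\alpha\tau(i,j)$ or $\beta\tau(i,j)$ times powers of $p$ and $q$. Since $L=o(N)$, Liouville's inequality shows that $\log\alpha$, $\log\beta$ and $\log\tau(i,j)$ are $o(N)$. By \eqref{eq:levels}, every monomial of $\psi(\lambda)$ has modulus $e^{-(\lambda+o(1))N}$.

By \eqref{eq:jump} and \eqref{eq:opt}, there is $\vartheta\in[0,1]$ with
\[
D^+(m/n)+\sum_{m/n<j/i<a^*}\mu(i,j)+\vartheta\sum_{j/i=a^*}\mu(i,j)=0 .
\]
Multiply this by $(1-X)^3(1-Y)^3$. Fix $M>0$, and let $M'$ be the least element of $E$ above $M$. Choose a constant $B>\max(M,M/\kappa)$ so large that, by \eqref{eq:tail}, the pairs with $k>B$ eventually contribute at most $e^{-M'N}$. The other pairs eventually correspond to a fixed finite set of $(k,l)$. Expanding their terms and grouping by exponent gives
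\begin{align}
|\Sigma_M|\le e^{-(M'+o(1))N},\qquad\text{where}\quad \Sigma_M=\xi^++\sum_{\lambda\le M}\psi(\lambda).\label{eq:small}
\end{align}

\emph{Step 3: Exact cancellation.} Fix a positive integer $d$ such that $dp$, $d/p$ and, if $q>0$, $dq$ and $d/q$ are algebraic integers. Let $\mathcal V$ consist of the archimedean places and those dividing $d$. By the product formula, $\mathcal N(d)=\mathcal N(p)=1$, and $\mathcal N(q)=1$ if $q>0$. Let $\omega\le e^{5L}$ be a common denominator of $s_1,s_2,v_1,v_2,w_1$. The description after \eqref{eq:xi} gives $|2\omega^4\xi^+|_\nu\le e^{O(N)}$ for each $\nu\in\mathcal V$. So there is a constant $M_0>0$, independent of $M$, such that
\begin{align}
\mathcal N(2\omega^4\xi^+)\le|\xi^+|\,e^{M_0N}.\label{eq:M0}
\end{align}

We claim that, for each fixed $M\ge M_0$, eventually $\Sigma_M=0$. Suppose not, and restrict to the systems with $\Sigma_M\ne0$. Write $\Sigma_M$ as $\xi^+$ plus a bounded number of monomials, and delete a maximal vanishing subsum. What remains is nonempty, sums to $\Sigma_M$, and has no vanishing subsum.

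Multiply the remaining terms by $\Omega=2\omega^4d^{B'n}$, with a large integer $B'$ depending on $M$. They become algebraic integers with conjugates at most $e^{O(N)}$. For a monomial $x$, the number $\Omega x$ is a product of powers of $d,p,q$ and an algebraic integer whose conjugates are at most $e^{o(N)}$. Hence $\mathcal N(\Omega x)\le e^{o(N)}$.

Now apply \eqref{eq:evertse} and divide by $\Omega$. Since $\delta$ is arbitrary, the factor $C_0\|x\|^{-\delta}$ can be replaced by $e^{-o(N)}$. If $\xi^+$ was deleted, some monomial with $\lambda\le M$ remains, and $|\Sigma_M|\ge e^{-(M+o(1))N}$. If $\xi^+$ remains, then \eqref{eq:M0} gives
\[
|\Sigma_M|\ge e^{-o(N)}\,|\xi^+|/\mathcal N(\Omega\xi^+)\ge e^{-(M_0+o(1))N}.
\]
Both cases contradict \eqref{eq:small}, which proves the claim. Applying it with $M=\lambda$ and with $M$ slightly below $\lambda$ shows that
\begin{align}
\text{for each fixed }\lambda>M_0,\quad\text{eventually }\psi(\lambda)=0.\label{eq:vanish}
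\end{align}

\emph{Step 4: The functions $g_1$ and $g_2$ agree.} Since $f$ and $\psi$ vanish on the negative axis, \eqref{eq:psi} can be inverted:
\begin{align}
f(\lambda)=\sum_{r,r'\ge0}\binom{r+2}2\binom{r'+2}2X^rY^{r'}\psi(\lambda-r-r'\kappa).\label{eq:inverse}
\end{align}
For fixed $\lambda$, this is a finite sum. By \eqref{eq:vanish}, eventually only the values of $\psi$ on the finite set $E_0=E\cap(0,M_0]$ contribute. Since $f>0$ on $\Gamma\cup\kappa\Gamma$, we obtain
\begin{align}
\Gamma\cup\kappa\Gamma\subset E_0+\Z_{\ge0}+\kappa\Z_{\ge0}.\label{eq:support}
\end{align}
The set $\Gamma$ contains elements $k+l\eta$ for every $l\ge1$. By \eqref{eq:support}, two of them with different $l$ are congruent modulo $\Z+\kappa\Z$. Hence $\eta\in V:=\Q+\kappa\Q$. So $\kappa$ is irrational, which rules out $q=0$. The same argument for $\kappa\Gamma$ gives $\kappa\eta\in V$.

Identify $x+y\kappa\in V$ with the rational point $(x,y)$ of the plane. Then $\Lambda$ and $\kappa\Lambda$ are lattices, and both contain $r_0\Z^2$ for some positive integer $r_0$. The set $\Gamma$ consists of the points of $\Lambda$ in an open convex sector $\mathcal C_1$. One edge of $\mathcal C_1$ is the positive $x$-axis. The other edge contains no nonzero rational point, because $\zeta$ is irrational. Likewise, $\kappa\Gamma=\kappa\Lambda\cap\mathcal C_2$, where one edge of $\mathcal C_2$ is the positive $y$-axis and the other contains no nonzero rational point.

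The sets $\Gamma$ and $\kappa\Gamma$ are closed under multiplication by positive integers. So \eqref{eq:support} forces their points to have nonnegative coordinates. Both sectors therefore lie in the first quadrant, with their irrational edges strictly inside it. It follows that a thin open sector along the $x$-axis lies in $\mathcal C_1\setminus\mathcal C_2$, and there $f=g_1$. Similarly, $f=g_2$ in a thin open sector along the $y$-axis.

Fix $\lambda_0\in V$, and consider the grid $\lambda_0+r_0\Z^2$. On this grid, define
\[
\hat f(x,y)=\sum_{(x',y')\in E_0\cap(\lambda_0+\Z^2)}\binom{x-x'+2}2\binom{y-y'+2}2X^{x-x'}Y^{y-y'}\psi(x'+y'\kappa),
\]
where the binomial coefficients are read as quadratic polynomials. By \eqref{eq:inverse}, at each fixed grid point whose coordinates exceed those of all these $(x',y')$, eventually $f=\hat f$. The first thin sector contains a $5\times5$ block of consecutive such grid points. So eventually $\hat f=g_1$ on this block.

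Along any row or column of the grid, $\hat f$ is a quadratic polynomial times an exponential. Since $r_0\Z^2\subset\Lambda$, the function $g_1$ is an affine function, possibly zero, times an exponential. Their difference therefore satisfies a linear recurrence of order five with nonzero characteristic roots. As it vanishes on the block, it vanishes on five consecutive rows, and then on every column. Thus eventually $\hat f(\lambda_0)=g_1(\lambda_0)$. The second thin sector gives $\hat f(\lambda_0)=g_2(\lambda_0)$ in the same way. We conclude that
\begin{align}
\text{for each fixed }\lambda_0\in V,\quad\text{eventually }g_1(\lambda_0)=g_2(\lambda_0).\label{eq:agree}
\end{align}

\emph{Step 5: The parameters.} Take any system late enough that \eqref{eq:agree} holds at $1,\eta,2,2\eta,\kappa$ and $\kappa\eta$. The values $g_1(1),g_1(\eta),g_2(\kappa),g_2(\kappa\eta)$ are positive. Hence $1,\eta\in\kappa\Lambda$ and $\kappa,\kappa\eta\in\Lambda$, so $\kappa\Lambda=\Lambda$.

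Let $\iota:\Z^2\to\Lambda$ be the isomorphism $ke_h+le_{h-1}\mapsto k+l\eta$. There is a matrix $R\in GL_2(\Z)$ with $\iota(Rz)=\iota(z)/\kappa$ for all $z$. In particular, $1/\kappa$ is an eigenvalue of $R$. Write $z=(i,j)$ and $Rz=(i',j')$. For $z\in\{e_h,e_{h-1},2e_h,2e_{h-1}\}$, equation \eqref{eq:agree} reads
\[
(\alpha/p)\,\tau(z)\,p^{i}=(\beta/q)\,\tau(Rz)\,q^{j'}.
\]
Dividing the equation for $2z$ by that for $z$ gives
\begin{align}
i\log p=j'\log q,\qquad(\alpha/p)\,\tau(z)=(\beta/q)\,\tau(Rz)\label{eq:linear}
\end{align}
for $z=e_h,e_{h-1}$. By linearity, both identities hold for all $z\in\Z^2$.

By the first identity, the second row of $R$ is $(\log p/\log q,\,0)$. Since $R\in GL_2(\Z)$, its first entry equals $1$. Thus $p=q$ and $R(i,j)=(\pm j-bi,\,i)$ for some $b\in\Z$. The second identity in \eqref{eq:linear} becomes
\[
\alpha s_2=\pm\beta s_1,\qquad \alpha s_1=\beta(s_2-bs_1).
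\]
The sign must be $+$. With $\varphi=s_2/s_1$, the first equation says $\beta/\alpha=\varphi$, which is $w_2=\varphi^3w_1$. The second then says $\varphi-1/\varphi=b$.

The characteristic polynomial of $R$ is $t^2+bt-1$, whose only positive root is $1/\varphi$. Hence $\varphi=\kappa$. So $\varphi$ is the same for all these systems, and it is irrational, which gives $b\ne0$. Finally, $p=q$ gives $\kappa=\bar a$, so $a^*\to\varphi$. \hfill$\blacksquare$

\section{Numerical Results}
We illustrate the results by evaluating the formulas above. First, let $s_1=s_2=1$, $v_1=v_2=0$ and $p=q=1/2$. Then $c=0$, and a ratio $a$ is optimal exactly when $D_1^-(a)/D_2^-(a)\le w_2/w_1\le D_1^+(a)/D_2^+(a)$. Table~\ref{tab} lists three of these intervals.

\begin{table}[h]
\centering
\caption{Weights for which a cycle is optimal among all open-loop schedules.}\label{tab}
\begin{tabular}{ccccc}
\hline
$a$ & cycle & $D_1^-,\ D_1^+$ & $D_2^-,\ D_2^+$ & range of $w_2/w_1$\\
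\hline
$1$ & $S_1S_2$ & $5,\ 7$ & $7,\ 5$ & $[5/7,\ 7/5]$\\
$3/2$ & $S_1S_2S_1S_2S_2$ & $79/9,\ 89/9$ & $211/49,\ 191/49$ & $[3871/1899,\ 4361/1719]$\\
$2$ & $S_1S_2S_2$ & $12,\ 15$ & $11/3,\ 3$ & $[36/11,\ 5]$\\
\hline
\end{tabular}
\end{table}

For $w_1=0.3$, Algorithm~\ref{alg} tests the ratios $1$, $2$ and $3/2$, whose weighted AoI values are $4$, $71/18$ and $39/10$. It certifies the last one as optimal. Here both inequalities in \eqref{eq:opt} are strict. The search of \cite{source} with an odd grid denominator $g$ misses $3/2$ by $1/(2g)$, so its loss is indeed of order $1/g$.

Next, take the exceptional system with $s_1=1$, $s_2=(1+\sqrt5)/2$, $v_1=v_2=0$ and $p=q=1/2$. The algorithm tests the Fibonacci ratios $1,2,\frac32,\frac53,\frac85,\dots$, none of which is optimal. Still, \eqref{eq:exp} shows that a cycle of length at most $55$ is within $2\times10^{-7}$ of the optimum.

\section{Conclusion}
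We determined the optimal open-loop schedule of two heterogeneous sources with packet drops. Cycles approach its weighted AoI exponentially fast in their length. For algebraic parameters, a cycle attains it if and only if the system lies outside the family \eqref{eq:exc}. Our results do not cover policies that idle or that adapt to realized random service times. It also remains open whether the exact optimum can be found in polynomial time when the drop probabilities are part of the input.

\end{document}
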